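\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ICOND}{\mathsf{ICOND}}
\newcommand{\PCOND}{\mathsf{PCOND}}
\newcommand{\poly}{\mathrm{poly}}

\title{The price of inexact conditioning on intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Ron and Servedio showed that uniformity of a distribution over $[N]$ can be tested at distance $\eps$ with $\poly(\log N,1/\eps)$ samples conditioned on intervals. We show that this exponential saving is lost when the conditioning has an arbitrarily small constant error, and we determine how much of it remains.

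For $0<\eta\le\eps\le1/8$, if conditioning may distort the weight of each point by a factor in $[1-\eta,1]$, then testing uniformity requires $\Omega(N^{c\eta^2/\eps^2})$ adaptive queries, for an absolute constant $c>0$. This holds even if unconditional samples are exact and all answers are exact when the distribution is uniform. The exponent is optimal up to a constant factor. When $\eta/\eps$ is below a small constant, $N^{O(\eta^2/\eps^2)}\poly(\log N,1/\eps)$ queries suffice to estimate the distance between two unknown distributions to within $\eps$, even if each conditional distribution is replaced by an arbitrary one within variation distance $\eta$.

In the setting of the lower bound (multiplicative errors, exact unconditional samples, and exact answers in the uniform case) we also find the exponent exactly. For every fixed $\eta$ and all but countably many fixed $\eps$, the query complexity is $\Theta(N^{1/(2m)})$ for an integer $m=m(\eta,\eps)$ given by an extremal problem for martingales.
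\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: Testing with exact conditional samples}

Deciding whether a distribution $D$ over $[N]$ is uniform or $\eps$-far from uniform takes $\Theta(\sqrt N/\eps^2)$ independent samples \cite{Pan08,VV17}. Canonne, Ron and Servedio \cite{CRS15}, and independently Chakraborty, Fischer, Goldhirsh and Matsliah \cite{CFGM16}, found that far fewer are needed if the tester may sample from $D$ conditioned on sets of its choice.

Two restricted oracles are singled out in \cite{CRS15}. The oracle $\PCOND$ conditions on pairs, and with it uniformity can be tested in $\tilde O(1/\eps^2)$ queries. The oracle $\ICOND$ conditions on intervals. For it, \cite{CRS15} gives an upper bound of $\tilde O(\log^3N/\eps^3)$ and a lower bound of $\Omega(\log N/\log\log N)$. Adar, Fischer and Levi \cite{AFL24} lowered the upper bound to $\tilde O(\log N/\eps^2)$, even for testing equivalence of two unknown distributions. Adar \cite{Ada25} showed that $O(\log^2N/\eps^2)$ interval queries per request suffice to sample and evaluate a distribution close to $D$.

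By these measures, intervals are almost as useful as pairs. The two kinds of algorithm differ in another respect, however. The pair tester compares a heavy point with a light one directly, so it is unaffected by a small systematic error in the oracle. The interval algorithms combine comparisons at $\log N$ scales, and the tester of \cite{CRS15} allows each of them an error of order only $\eps/\log N$. Repetition removes statistical error, but it does not remove a bias in the oracle. Can interval testers be improved so that they too withstand a small constant bias?

\subsection{Inexact interval oracles}

We write $D_I$ for $D$ conditioned on $I$, and $\U$ for the uniform distribution over $[N]$.

\begin{definition}\label{def:oracle}
An \emph{interval oracle} is a family $Q=(Q_I)$ containing a distribution $Q_I$ over $I$ for each nonempty interval $I\subseteq[N]$. A query to $I$ returns an independent draw from $Q_I$. Let $0\le\eta<1$.
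\begin{itemize}
\item $Q$ is \emph{$\eta$-additive} for $D$ if $\dtv(Q_I,D_I)\le\eta$ whenever $D(I)>0$.
\item $Q$ is \emph{$\eta$-filtered} for $D$ if $Q_{[N]}=D$ and, whenever $D(I)>0$, there is a function $w_I\colon I\to[1-\eta,1]$ such that $Q_I(x)$ is proportional to $w_I(x)D(x)$ on $I$.
\end{itemize}
If $D(I)=0$ then $Q_I$ is arbitrary.\footnote{In \cite{CRS15} a query of weight zero ends the execution. Our algorithms assume, as in \cite{CFGM16}, that it does not. Our lower bounds use distributions of full support and hold under either convention.}
\end{definition}

An $\eta$-filtered oracle satisfies $(1-\eta)D_I(x)\le Q_I(x)\le D_I(x)/(1-\eta)$, so it is also $\eta$-additive. We prove our lower bounds for filtered oracles and our general upper bound for additive ones.

\medskip\noindent{\bf Motivation and discussion.}
One motivation in \cite{CRS15} is an experiment arranged so that only outcomes in a chosen range survive. A filtered oracle describes such an experiment when survival inside the range is likely but not certain. It never returns a point outside the range, and it gets every probability inside the range nearly right.

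A second motivation is the verification of samplers \cite{CM19}, for which interval conditioning has recently been used \cite{BCPSS25}. When conditional samples come from running the program under test on a modified input, a faulty program need not condition correctly. In this application the tester only has to accept a correct program, whose answers are exact, but it should reject a faulty one even if its answers are slightly inconsistent. We call a uniformity tester \emph{semi-robust} if it accepts $\U$ given the exact oracle, and rejects every $\eps$-far distribution given any $\eta$-filtered oracle. We call an algorithm \emph{robust} if it is correct on all inputs for every oracle of the stated kind.

\subsection{Our results}

The cost of inexact conditioning is polynomial in $N$, with exponent of order $\eta^2/\eps^2$. Table~\ref{tab} compares this with the exact model.

\begin{table}[ht]\centering\small
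\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
{\bf Problem} & {\bf Error $\eta$ (this paper)} & {\bf Exact $\ICOND$}\\\hline
Uniformity, identity, & $\Omega(N^{c\eta^2/\eps^2})$ & $\Omega(\log N/\log\log N)$ \cite{CRS15}\\
equivalence & $N^{C\eta^2/\eps^2}\,\tilde O(\log^2N/\eps^5)$ & $\tilde O(\log N/\eps^2)$ \cite{AFL24}\\\hline
Distance estimation & the same two bounds & $O(\log^2N/\eps^4)$ \cite{Ada25}\\\hline
Semi-robust uniformity & $\Theta(N^{1/(2m)})$ & as for uniformity\\\hline
\end{tabular}
\caption{The new bounds in the first two rows hold for both kinds of error when $\eps$ and $\eta/\eps$ are below small absolute constants. Identity testing is for the worst reference distribution. In the last row $\eta$ and $\eps$ are fixed, with $\tau_{m-1}(\eta)<\eps<\tau_m(\eta)$.}\label{tab}
\end{table}

\noindent{\bf A polynomial lower bound.}
For $0<\eta\le\eps\le1/8$, every semi-robust uniformity tester makes $\Omega(N^{c\eta^2/\eps^2})$ queries (Theorem~\ref{thm:lb}). In contrast, $\poly(1/\eps)$ pair queries suffice when $\eta\le\eps/32$ (Remark~\ref{rem:pairs}). So any small constant error widens the gap between the two oracles of \cite{CRS15} from about $\log N$ to a power of $N$.

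\medskip\noindent{\bf A matching algorithm.}
When $\eta/\eps$ is below a small constant, we estimate $\dtv(D_1,D_2)$ to within $\eps$ with $N^{O(\eta^2/\eps^2)}\poly(\log N,1/\eps)$ queries to $\eta$-additive oracles (Theorem~\ref{thm:ub}). Thus, up to the constant in the exponent and the polylogarithmic factor, estimating distances under additive errors costs no more than testing uniformity under multiplicative ones. For fixed $\eps\le1/24$, it follows that polylogarithmically many queries suffice if and only if
\[
\eta=O\Big(\sqrt{\log\log N/\log N}\Big).
\]

\medskip\noindent{\bf The exact exponent.}
We define thresholds $0=\tau_0(\eta)\le\tau_1(\eta)\le\cdots$ tending to $1$. For fixed $\eta$ and $\eps$ with $\tau_{m-1}(\eta)<\eps<\tau_m(\eta)$, semi-robust uniformity testing takes $\Theta(N^{1/(2m)})$ queries (Theorem~\ref{thm:exact}). Away from the thresholds, the only exponents that occur are therefore $\frac12,\frac14,\frac16,\dots$. For fixed $\eps$ and $\eta\to0$, the exponent is $(1+o(1))\eta^2/(32z^2)$, where $z$ is the $\frac{1+\eps}2$ quantile of the standard normal distribution (Proposition~\ref{prop:asymp}). For robust testers we determine the exponent only up to a constant factor.

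\subsubsection{A high-level discussion of the proofs}

For the {\bf lower bound} we multiply $m\approx\eps^2/\eta^2$ random perturbations of size about $\eta$. They are constant on blocks whose lengths decrease by a factor $K=N^{1/m}$ from one perturbation to the next. They add up like the steps of a random walk, so their product is $\eps$-far from uniform. On each query, the oracle spends its error on erasing the coarsest perturbation that varies over the queried interval. The remaining ones become visible only when two samples fall in the same block of the next scale, and this takes about $\sqrt K$ queries.

The {\bf algorithm} descends through the domain $k$ scales at a time, using $2^{O(k)}$ queries per stage. There are about $(\log N)/k$ stages, and errors in relative entropy add up over them. We therefore need relative entropy $O(\eta^2)$ per stage, whereas the oracle promises only variation distance $\eta$, which is much weaker. We close this gap by choosing an estimate that agrees with the oracle on \emph{all} intervals of a balanced tree at once. An argument of John--Nirenberg type turns agreement in variation distance at every node into the quadratic bound that we need.

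For the {\bf exact exponent}, we show that one class of martingales governs both directions. Each martingale in the class yields a hard instance. Conversely, the likelihood ratio between $D$ and the distribution that a filtered oracle appears to describe always belongs to the class.

\subsection{The work of Adar, and other related work}

The closest algorithm to ours is the simulation of Adar \cite{Ada25}. We follow it in building a tree of estimated conditional probabilities lazily and in summing errors in relative entropy. That paper treats exact oracles and a fixed binary tree. The stages spanning many scales, the balanced cuts and the consistency step are what we add to cope with bias. Our passage from sampling and evaluation to distance estimation is that of Canonne and Rubinfeld \cite{CR14}.

The closest lower bound is the one in \cite{CRS15}, from which we take the idea of blocks with a random offset. It perturbs a single hidden scale. Products of random perturbations at many scales are the classical multiplicative cascades \cite{KP76}, and \cite{Ada25} uses one to prove an $\Omega(\log^2N/\eps^2)$ bound for estimating masses with exact prefix queries. We know of no earlier superpolylogarithmic lower bound for testing uniformity with interval queries of small constant error. Prefix queries on $\{0,1\}^{\log N}$ are dyadic interval queries, so our lower bound applies to them too.

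Two further ideas come from other areas. The proof of Lemma~\ref{lem:jn} adapts the stopping-time argument of John and Nirenberg \cite{JN61}. The extremal problem defining $\tau_m(\eta)$ is a case of adaptive composition of bounded-range mechanisms, studied in differential privacy by Dong, Durfee and Rogers \cite{DDR20}. We do not rely on their results.

\section{Preliminaries}

\subsection{Definitions}

Throughout, $N\ge2$, $\log$ has base $2$, and $a_+=\max(a,0)$. We use
\[
\dtv(p,p')=\tfrac12\sum_x|p(x)-p'(x)|=\E_{x\sim p}\Big(1-\frac{p'(x)}{p(x)}\Big)_+,
\qquad
\KL(p\,\|\,p')=\E_{x\sim p}\ln\frac{p(x)}{p'(x)}.
\]
A distribution is $\eps$-far from uniform if $\dtv(D,\U)\ge\eps$. Algorithms are given $N$, $\eps$ and $\eta$, may be adaptive, and must succeed with probability at least $2/3$. We count their queries in the worst case.

\begin{definition}\label{def:process}
An \emph{$\eta$-process of depth $m$} consists of a finite rooted tree with all leaves at depth $m$, a probability distribution on the children of each internal node, and a value $M(v)>0$ at each node $v$, such that:
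\begin{enumerate}
\item[(i)] the root has value $1$, and the value of each internal node is the expected value of a random child;
\item[(ii)] any two siblings $u,u'$ satisfy $M(u)\ge(1-\eta)M(u')$.
\end{enumerate}
We write $M_0,\dots,M_m$ for the values along a random walk from the root. The \emph{spread} of the process is $\frac12\E|M_m-1|=\E(1-M_m)_+$. We let $\tau_m(\eta)$ be the supremum of the spread over all $\eta$-processes of depth $m$.
\end{definition}

Clearly $\tau_0(\eta)=0$, and $\tau_m(\eta)$ is nondecreasing in $m$ because a node may have a single child. A product of independent factors $1\pm\eta/2$ with fair signs is an $\eta$-process. For $\eta>0$ this product tends to $0$ almost surely, so $\tau_m(\eta)\to1$. It also shows that $\tau_1(\eta)\ge\eta/4$.

\subsection{Useful tools}

We use three published results.

\begin{fact}[\cite{Mas90}]\label{fact:dkw}
The empirical distribution function of $s$ independent draws from a distribution on $\mathbb R$ is within $t$ of the true distribution function everywhere, except with probability at most $2e^{-2st^2}$.
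\end{fact}

\begin{fact}[\cite{VV17}, with majority voting]\label{fact:id}
Given a known distribution $p^*$ on at most $K$ points, $O(\sqrt K\,\theta^{-2}\log(1/\delta))$ samples from $p$ suffice to distinguish $p=p^*$ from $\dtv(p,p^*)\ge\theta$ with error probability $\delta\le1/3$.
\end{fact}

\begin{fact}[Martingale central limit theorem, {\cite[Chapter 3]{HH80}}]\label{fact:clt}
Consider a sequence of finite martingales started at $0$. Suppose that their increments are bounded by constants tending to $0$, and that the sums of the conditional variances of their increments tend in probability to a constant $\mu^2$. Then their final values converge in distribution to $\mathcal N(0,\mu^2)$.
\end{fact}

The next lemma is what lets us handle additive errors. For a distribution $p$ on the leaves of a tree, we identify a node with the set of leaves below it, and write $p_v$ for $p$ conditioned on $v$.

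\begin{lemma}\label{lem:jn}
Let $p$ and $\hat p$ be distributions of full support on the leaves of a finite rooted tree, and let $0<\gamma\le1/32$. Suppose that every internal node $v$ satisfies $\dtv(p_v,\hat p_v)\le\gamma$, and that $\hat p_v(u)\ge1/4$ for each child $u$ of $v$. Then $\KL(p\,\|\,\hat p)\le338\gamma^2$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the maximum of $\KL(p_v\,\|\,\hat p_v)$ over all nodes, and let $v$ attain it. It is finite because $\hat p$ has full support. For $u$ below $v$ put $r(u)=p_v(u)/\hat p_v(u)$, and call $u$ \emph{bad} if $|r(u)-1|>8\gamma$. On each downward path from $v$, stop at the first node that is bad or is a leaf. The stopping nodes form a partition $\mathcal S$ of the leaves below $v$.

In one step down the tree, $r$ is multiplied by a ratio of two conditional probabilities that differ by at most $\gamma$, with denominator at least $1/4$. This ratio lies in $[1-4\gamma,1+4\gamma]$. Hence every $u\in\mathcal S$ has
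\[
|r(u)-1|\le8\gamma+4\gamma(1+8\gamma)\le13\gamma.
\]
Also $\sum_{u\in\mathcal S}\hat p_v(u)|r(u)-1|\le2\gamma$. So the bad nodes of $\mathcal S$ have total weight at most $1/4$ under $\hat p_v$, and at most $1/4+\gamma\le1/2$ under $p_v$. The other nodes of $\mathcal S$ are leaves. By the chain rule and $\ln r\le r-1$,
\[
\kappa=\sum_{u\in\mathcal S}p_v(u)\ln r(u)+\sum_{u\in\mathcal S}p_v(u)\KL(p_u\,\|\,\hat p_u)
\le\sum_{u\in\mathcal S}\hat p_v(u)(r(u)-1)^2+\frac\kappa2\le169\gamma^2+\frac\kappa2 .
\]
Thus $\kappa\le338\gamma^2$.
\end{proof}

\section{Some useful procedures}\label{sec:proc}

In this section $Q$ is an $\eta$-additive oracle for an arbitrary distribution $D$. A reader interested only in the lower bound can go directly to Section~\ref{sec:lb}.

\subsection{The procedure \textsc{Refine}}

The procedure \textsc{Refine} partitions an interval into smaller intervals and estimates their conditional weights. Its parameters are $0<\eta\le1/128$, an integer $k\ge2$, and $0<\delta\le1/4$. To \emph{probe} an interval $J$ is to query it
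\[
s=\big\lceil 2\cdot4^k\eta^{-2}\ln(2^{k+2}/\delta)\big\rceil
\]
times and record the empirical distribution $F_J$.

\begin{alg}[\textsc{Refine}$(I)$, for $|I|\ge2$]\leavevmode
\begin{enumerate}
\item Probe $I$. If some point $z$ has $F_I(z)\ge1/5$, make a \emph{point split}: return the partition of $I$ into $\{z\}$ and the at most two intervals beside it, with weights $\hat p$ given by $F_I$.
\item Otherwise grow a binary tree of intervals with root $I$. Nodes at depth $k$ are leaves. Probe each node $J$ of smaller depth, reusing the probe of Step~1 for the root. If some point has $F_J$-weight above $1/3$, make $J$ a leaf. If not, cut $J$ into two intervals whose $F_J$-weights lie in $[1/3,2/3]$.
\item Find a distribution $\hat p$ on the leaves such that every internal node $J$ satisfies
\begin{equation}\label{eq:lp}
\sum_{\text{leaves }L\subseteq J}\big|\hat p(L)-\hat p(J)F_J(L)\big|\le4\eta\,\hat p(J).
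\end{equation}
If there is none, take any distribution $\hat p$. Make a \emph{tree split}: return the leaves and $\hat p$.
\end{enumerate}
\end{alg}

The cut in Step~2 exists: take the shortest prefix of weight at least $1/3$. Step~3 is a linear program. In both kinds of split the parts are proper subintervals of $I$.

Call a run \emph{accurate} if $|F_J(J')-Q_J(J')|\le\eta2^{-k}$ for every probed $J$ and every subinterval $J'\subseteq J$. Call an interval $L$ with $D(L)>0$ \emph{spiky} if some point has $D_L$-weight at least $1/4$.

\begin{lemma}\label{lem:refine}
A run of \textsc{Refine}$(I)$ makes at most $2^{k+1}s$ queries and is accurate with probability at least $1-\delta$. Suppose that $D(I)>0$ and the run is accurate, and let $p$ be the distribution that $D_I$ induces on the returned parts.
\begin{enumerate}
\item[(a)] In a point split, $\dtv(p,\hat p)\le2\eta$ and $p(\{z\})\ge1/6$.
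\item[(b)] In a tree split, $p$ and $\hat p$ have full support and $\KL(p\,\|\,\hat p)\le5408\eta^2$. Every part $L$ is spiky or has $p(L)\le(3/4)^k$.
\item[(c)] If $I$ is spiky, the split is a point split.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2^{k+1}$ probes. By Fact~\ref{fact:dkw} with $t=\eta2^{-k-1}$, each violates accuracy with probability at most $\delta2^{-k-1}$, conditioned on the earlier ones. This proves the first sentence.

In an accurate run, let $J$ be a probed interval with $D(J)>0$. Then $F_J$ and $D_J$ differ by at most $2\eta$ on each subinterval. On any partition of $J$ into at most $2^k$ intervals, they induce distributions at distance at most $\eta/2+\eta\le2\eta$. Since $2\eta\le1/64$, this gives (a) and (c).

Consider a tree split. By induction from the root, every node has positive weight under $D$, and every child has conditional weight in $[1/4,3/4]$. So a leaf $L$ at depth $k$ has $p(L)\le(3/4)^k$. A leaf at smaller depth contains a point of conditional weight at least $1/3-2\eta\ge1/4$, so it is spiky.

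When $\hat p(J)>0$, constraint \eqref{eq:lp} says that $\hat p_J$ is within distance $2\eta$ of the distribution that $F_J$ induces on the leaves below $J$. Thus $p$ itself is feasible, and the returned $\hat p$ satisfies \eqref{eq:lp}. By induction from the root again, $\hat p$ gives every child conditional weight at least $1/3-2\eta\ge1/4$, and so has full support. The triangle inequality gives $\dtv(p_J,\hat p_J)\le4\eta$ at every internal node. Lemma~\ref{lem:jn} with $\gamma=4\eta$ completes (b).
\end{proof}

\subsection{The procedure \textsc{Simulate}}

Repeated refinement gives exact access to a distribution that is close to $D$.

\begin{theorem}\label{thm:sim}
There are absolute constants $c,C>0$ such that the following holds for $0<\xi\le1$ and $0\le\eta\le c\xi$. Given an $\eta$-additive oracle for $D$, the procedure \textsc{Simulate} defines a random distribution $\hat D$ with $\E\,\dtv(D,\hat D)\le\xi$. It answers each request for a value $\hat D(x)$, or for an independent sample from $\hat D$, with $N^{C\eta^2/\xi^2}\,\tilde O(\log^2N/\xi^3)$ queries.
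\end{theorem}

\noindent{\bf Intuition.}
The path to a random point passes through about $(\log N)/k$ tree splits, each costing $O(\eta^2)$ in relative entropy. A point split has only a guarantee in variation distance. But it ends the path with constant probability, so few point splits occur.

\begin{alg}[\textsc{Simulate}, with parameters $k,\delta$ and an integer $R$]
Associate an independent run of \textsc{Refine} with every interval of length at least $2$. Let $\hat D$ be the distribution of the following descent. Start at $[N]$, and repeatedly move to a part of the current interval drawn from its $\hat p$. On reaching a singleton, or after $R$ moves, output a uniform point of the current interval.

To sample from $\hat D$, perform the descent. To evaluate $\hat D(x)$, multiply the probabilities along the path to $x$. Carry out each run when it is first needed, and store its output.
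\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The runs use independent answers from a fixed oracle, so we may analyze them as if they were all made in advance. Draw $x\sim D$ independently of the runs. Let
\[
[N]=I_0\supsetneq I_1\supsetneq\dots\supsetneq I_T=\{x\}
\]
be the path to $x$, continued beyond $R$ moves if necessary. Note that $T\le N$. We expose the path one step at a time. Given $I_0,\dots,I_t$ and the runs at $I_0,\dots,I_{t-1}$, the point $x$ has distribution $D_{I_t}$ and the run at $I_t$ is fresh. Given this run too, $I_{t+1}$ is drawn from its true weights $p$.

Call a step \emph{faulty} if its run is not accurate, and otherwise a \emph{point step} or a \emph{tree step} according to its split. Let $n_{\rm f}$, $n_{\rm p}$ and $n_{\rm t}$ be the expected numbers of steps of the three kinds.

\smallskip\noindent\emph{The length of the path.}
By Lemma~\ref{lem:refine}, $n_{\rm f}\le\delta\,\E T$. Each point step ends the path with conditional probability at least $1/6$, and the path ends only once, so $n_{\rm p}\le6$.

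The product of $p(I_{t+1})$ over all steps is $D(x)$, and $\E\ln(1/D(x))\le\ln N$. So the expected number of steps with $p(I_{t+1})\le(3/4)^k$ is at most $\ln N/(k\ln\frac43)\le4\ln N/k$. Any other tree step reaches a spiky interval. By Lemma~\ref{lem:refine}(c), it is the last step or is followed by a point step or a faulty step. Therefore $n_{\rm t}\le4\ln N/k+1+n_{\rm p}+n_{\rm f}$. Adding up gives $\E T\le4\ln N/k+13+2\delta\,\E T$. Since $\delta\le1/4$,
\[
\E T\le\Lambda:=\frac{8\ln N}{k}+26 .
\]

\smallskip\noindent\emph{The error.}
Let $r_t=\hat p(I_{t+1})/p(I_{t+1})$, with the weights taken from the run at $I_t$. If $T\le R$ then $\hat D(x)/D(x)=\prod_tr_t$. Let $G$ be the product of $r_t$ over the tree steps. Since $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$,
\[
\E\,\dtv(D,\hat D)\le\Pr[T>R]+\E(1-G)_++\E\sum_{t\text{ not a tree step}}(1-r_t)_+ .
\]
The first term is at most $\Lambda/R$. Given the run at $I_t$, the mean of $(1-r_t)_+$ is $\dtv(p,\hat p)$. So the last term is at most $2\eta n_{\rm p}+n_{\rm f}\le12\eta+\delta\Lambda$.

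At a tree step, $r_t$ has conditional mean $1$ and $-\ln r_t$ has conditional mean at most $5408\eta^2$. Hence $\E G=1$ and $\E[-\ln G]\le5408\eta^2\Lambda$. The inequality $(1-g)_+^2\le2(g-1-\ln g)$, valid for $g>0$, and Cauchy--Schwarz give $\E(1-G)_+\le104\eta\sqrt\Lambda$. Altogether,
\begin{equation}\label{eq:err}
\E\,\dtv(D,\hat D)\le104\eta\sqrt\Lambda+12\eta+\delta\Lambda+\Lambda/R .
\end{equation}

\smallskip\noindent\emph{The parameters.}
We may assume $\eta\ge c\xi/\sqrt{\log N}$, because raising $\eta$ to this value keeps the oracle valid and changes $N^{C\eta^2/\xi^2}$ by at most a constant factor. Put
\[
k=\max\{2,\lceil C_0\eta^2\ln N/\xi^2\rceil\},\qquad\delta=\xi/(4\Lambda),\qquad R=\lceil4\Lambda/\xi\rceil .
\]
Then $\eta^2\Lambda\le(8/C_0+26c^2)\xi^2$. For a large constant $C_0$ and a small constant $c\le1/128$, the right side of \eqref{eq:err} is at most $\xi$. Each request uses at most $R$ runs, and therefore at most $R\,2^{k+1}s=2^{O(k)}\tilde O(\log^2N/\xi^3)$ queries.
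\end{proof}

\section{An \texorpdfstring{$N^{\Omega(\eta^2/\eps^2)}$}{polynomial} lower bound for testing uniformity}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $0<\eta\le\eps\le1/8$. Every semi-robust algorithm for testing uniformity at distance $\eps$ with $\eta$-filtered oracles makes at least $\frac1{68}N^{\eta^2/(2312\eps^2)}$ queries.
\end{theorem}

We derive the theorem from a statement about arbitrary processes, which we use again in Section~\ref{sec:exact}.

\begin{proposition}\label{prop:lb}
Fix an $\eta$-process of depth $m\ge1$ with spread $\tau>\eps$. Let $\sigma^2=\E(M_m-1)^2$, and let $B\ge1$ be such that $M_m/M_j\le B$ always holds for $0\le j\le m$. Suppose that $K=\lfloor N^{1/m}\rfloor\ge2$. If a semi-robust tester makes at most $q$ queries, then
\[
\frac{5q^2B^2}{K}+\frac{\sigma}{(\tau-\eps)\sqrt K}\ge\frac13 .
\]
\end{proposition}

\noindent{\bf Intuition.}
The blocks of level $j$ will have length $\Delta_j$, with $\Delta_j/\Delta_{j+1}=K$. If a queried interval crosses a boundary of level $j$ but no coarser one, the oracle erases level $j$ and leaves level $j+1$ exposed. Suppose the interval has length $\ell$ between $\Delta_{j+1}$ and $\Delta_j$. A short interval helps the tester to revisit a block of level $j+1$: the chance is about $\Delta_{j+1}/\ell$. But it crosses a randomly placed boundary of level $j$ with probability only about $\ell/\Delta_j$. The product is $1/K$, whatever length the tester chooses.

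\subsection{The hard distributions and their oracles}

Let $\Delta_j=K^{m-j}$ for $1\le j\le m$, and draw an offset $y$ uniformly from $\{0,\dots,\Delta_1-1\}$. The \emph{blocks of level $j$} are the nonempty sets
\[
[N]\cap\{y+i\Delta_j+1,\dots,y+(i+1)\Delta_j\},\qquad i\in\mathbb Z .
\]
The only block of level $0$ is $[N]$. The blocks form a tree, in which blocks of different levels count as different nodes even if they are equal as sets. Blocks of level $m$ are singletons, and blocks of level $1$ have at most $\Delta_1\le N/K$ points.

We label the blocks by nodes of the process. The block $[N]$ gets the root. If a block has label $v$, each of its children independently gets a random child of $v$, drawn with the transition probabilities of the process. Let $M_j(x)$ be the value of the label of the level-$j$ block containing $x$. Set
\[
D(x)=\frac{M_m(x)}{NZ},\qquad\text{where }Z=\frac1N\sum_{x\in[N]}M_m(x).
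\]

We next give each interval $I$ a level $j(I)$. Put $j([N])=0$, and $j(I)=m$ if $I$ is a singleton. For any other $I$, let $j(I)$ be the least $j\ge1$ such that $I$ meets at least two blocks of level $j$. The oracle is
\[
Q_I(x)\ \propto\ \frac{M_m(x)}{M_{j(I)}(x)},\qquad x\in I .
\]

\begin{claim}\label{clm:valid}
The oracle $Q$ is always $\eta$-filtered for $D$.
\end{claim}

\begin{proof}
Since $M_0=1$, we have $Q_{[N]}=D$. Any other interval $I$, with $j=j(I)$, lies inside one block of level $j-1$. So the numbers $M_j(x)$ for $x\in I$ are values of children of a single node of the process. By Definition~\ref{def:process}(ii), the function $w_I(x)=\min_{x'\in I}M_j(x')/M_j(x)$ takes values in $[1-\eta,1]$. Finally, $Q_I$ is proportional to $w_ID$ on $I$.
\end{proof}

\begin{claim}\label{clm:far}
$\Pr[\dtv(D,\U)<\eps]\le\sigma/((\tau-\eps)\sqrt K)$.
\end{claim}

\begin{proof}
Fix $y$ and let $Y=\frac1N\sum_x|M_m(x)-1|$. Each $M_m(x)$ is distributed as $M_m$, so $\E Y=2\tau$ and $\E Z=1$. Different blocks of level $1$ contribute independently to these averages. The contribution of a block $A$ to either one has variance at most $(|A|/N)^2\sigma^2$, because each of its $|A|$ terms has standard deviation at most $\sigma/N$. As $|A|/N\le1/K$, both $Y$ and $Z$ have variance at most $\sigma^2/K$. Moreover,
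\[
|2\dtv(D,\U)-Y|\le\frac1N\sum_x\Big|\frac{M_m(x)}Z-M_m(x)\Big|=|1-Z| .
\]
Thus $\E|\dtv(D,\U)-\tau|\le\sigma/\sqrt K$, and Markov's inequality gives the claim.
\end{proof}

\subsection{Bounding the distance between transcripts}

\begin{lemma}\label{lem:transcript}
For any adaptive algorithm making at most $q$ queries, the transcript with the random oracle $Q$ and the transcript with the exact oracle for $\U$ are at variation distance at most $5q^2B^2/K$.
\end{lemma}

\begin{proof}
We may fix the coins of the algorithm and assume that it makes exactly $q$ queries. We implement both oracles by rejection sampling. To answer a query $I$, repeatedly \emph{propose} a uniform point $x\in I$ and decide whether to \emph{keep} it. The first point kept is the answer.
\begin{itemize}
\item In the \emph{real} experiment, $x$ is kept with probability $M_m(x)/(B\,M_{j(I)}(x))$. The answer has distribution $Q_I$.
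\item In the \emph{ideal} experiment, $x$ is kept with probability $1/B$. The answer is uniform on $I$. We draw $y$ in this experiment too, although it has no effect on the answers.
\end{itemize}
The \emph{record} is the sequence of all proposals and decisions. It determines the transcript, and it is almost surely finite in both experiments. Call a proposal $x$ for the query $I$ \emph{stale} if $j(I)<m$ and the block of level $j(I)+1$ containing $x$ also contains an earlier proposal. Here all earlier proposals count, whether kept or not and whichever query they were made for.

\smallskip\noindent\emph{The experiments agree until a proposal is stale.}
Fix $y$. We show by induction on its length that each partial record without stale proposals has the same probability in both experiments. Given such a record, the current query $I$ is the same in both, and the next proposal $x$ is uniform on $I$. It remains to show that, if $x$ is not stale, the real experiment keeps it with conditional probability $1/B$.

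Let $j=j(I)$. If $j=m$ this is immediate. Otherwise let $A$ be the block of level $j+1$ containing $x$. The probability of the earlier record, given all labels, depends only on labels of blocks that contain earlier proposals. None of these blocks is $A$ or a descendant of $A$. Now condition on the record, on $x$, and on all labels except those of $A$ and its descendants. The labels of the blocks of levels $j+1,\dots,m$ containing $x$ still form a random walk of the process, started at the label of the parent of $A$. By Definition~\ref{def:process}(i), $M_m(x)/M_j(x)$ has conditional mean $1$, as required.

It follows that the distance between the transcripts is at most the probability of a stale proposal in the ideal experiment.

\smallskip\noindent\emph{Stale proposals are unlikely.}
In the ideal experiment the record is independent of $y$. Fix a partial record, let $I$ be the current query, and let $x'$ be one earlier proposal. We claim that the next proposal is stale on account of $x'$ with probability at most $5/K$. The probability is over $y$ and that proposal.

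If $I=[N]$, it is at most $\Delta_1/N\le1/K$. Otherwise let $t_j=|I|/\Delta_j$. Since $y$ is uniform modulo $\Delta_j$, we have $\Pr[j(I)=j]\le\min(1,t_j)$ for $1\le j<m$. Given $y$, a uniform point of $I$ lies in the level-$(j+1)$ block of $x'$ with probability at most $\min(1,\Delta_{j+1}/|I|)$. So the probability in question is at most
\[
\sum_{j=1}^{m-1}\min(1,t_j)\cdot\min\Big(1,\frac1{Kt_j}\Big).
\]
The $t_j$ form a geometric sequence with ratio $K\ge2$. The terms with $t_j\le1/K$ sum to at most $2/K$, and so do the terms with $t_j>1$. At most one term remains, and it equals $1/K$. This proves the claim.

Let $T$ be the total number of proposals. Whether an $i$th proposal is made is determined by the record before it. Hence a stale proposal occurs with probability at most
\[
\sum_{i\ge1}\Pr[T\ge i]\,(i-1)\,\frac5K=\frac5K\,\E\binom T2 .
\]
Finally, $T$ is a sum of $q$ independent geometric variables of mean $B$, so $\E T^2=q^2B^2+q(B^2-B)\le2q^2B^2$.
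\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
The tester accepts the exact oracle for $\U$ with probability at least $2/3$. By Claims~\ref{clm:valid} and~\ref{clm:far}, it accepts $Q$ with probability at most $1/3+\sigma/((\tau-\eps)\sqrt K)$. By Lemma~\ref{lem:transcript}, the two acceptance probabilities differ by at most $5q^2B^2/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $a=\lceil16\eps/\eta\rceil\le17\eps/\eta$, let $\beta=4\eps/a\le\eta/4$, and let $m=4a^2$. Let $S_j$ be a simple random walk started at $0$ and frozen on reaching $\pm a$, and put $M_j=1+\beta S_j$. All values lie in $[1-4\eps,1+4\eps]\subseteq[1/2,3/2]$, and siblings differ by at most $2\beta\le\eta/2$. So this is an $\eta$-process, with $\sigma\le4\eps$, and we may take $B=3$.

The expected time to reach $\pm a$ is $a^2$. The walk is therefore frozen by time $m$ with probability at least $3/4$, and the spread is at least $\frac12\cdot\frac34\cdot4\eps=3\eps/2$.

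Let $K=\lfloor N^{1/m}\rfloor$. If $K\ge48^2$, Proposition~\ref{prop:lb} gives $45q^2/K\ge1/3-8/\sqrt K\ge1/6$, and so $q\ge\sqrt K/48$. If $K<48^2$, the same bound holds because a tester must make at least one query. Since $K\ge N^{1/m}/2$ and $2m=8a^2\le2312\eps^2/\eta^2$, the theorem follows.\qed

\section{A matching algorithm for estimating distances}

\begin{theorem}\label{thm:ub}
There are absolute constants $c,C>0$ such that the following holds for $0<\eps\le1$ and $0\le\eta\le c\eps$. Given $\eta$-additive oracles for two distributions $D_1,D_2$ over $[N]$, one can estimate $\dtv(D_1,D_2)$ to within $\pm\eps$, with probability at least $2/3$, using $N^{C\eta^2/\eps^2}\,\tilde O(\log^2N/\eps^5)$ queries.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sim} to each oracle with $\xi=\eps/100$. By Markov's inequality, with probability at least $23/25$ we have $\dtv(D_i,\hat D_i)\le\eps/4$ for both $i$. Draw $O(1/\eps^2)$ samples $x$ from $\hat D_1$ and output the average of $(1-\hat D_2(x)/\hat D_1(x))_+$. Given $\hat D_1$ and $\hat D_2$, these terms are independent, lie in $[0,1]$, and have mean $\dtv(\hat D_1,\hat D_2)$. By Chebyshev's inequality, the average is within $\eps/2$ of this mean with probability at least $9/10$.
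\end{proof}

\begin{corollary}
Fix $0<\eps\le1/24$, let $\eta=\eta(N)\in(0,1)$, and consider either $\eta$-filtered or $\eta$-additive oracles. Each of the following problems has a robust algorithm making $(\log N)^{O(1)}$ queries for all large $N$ if and only if $\eta=O(\sqrt{\log\log N/\log N})$: testing uniformity, testing identity to an arbitrary known distribution, testing equivalence, and estimating the distance to uniformity.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ub} with accuracy $\eps/3$ solves all four problems, since an exact oracle for a known distribution can be simulated without queries. Conversely, an algorithm for any of them gives a semi-robust uniformity tester at distance $3\eps$. Apply Theorem~\ref{thm:lb} to it with error parameter $\min(\eta,\eps)$.
\end{proof}

\begin{remark}[Pair queries withstand constant error]\label{rem:pairs}
Suppose that unconditional samples and samples conditioned on pairs are correct to within $\eta\le\eps/32$ in variation distance. The simple $\tilde O(1/\eps^4)$-query tester sketched in \cite[Section 4.1]{CRS15} still works, for the following reason. If $\dtv(D,\U)\ge\eps$, then $H=\{x:D(x)\ge1/N\}$ has weight at least $\eps$, and $L=\{x:D(x)\le(1-\eps/2)/N\}$ has at least $\eps N/2$ points. So with high constant probability, $O(1/\eps)$ samples include some $x\in H$ and $O(1/\eps)$ uniform points include some $x'\in L$. A query to $\{x,x'\}$ returns $x$ with probability at least $1/2+\eps/8-\eta\ge1/2+3\eps/32$. If $D=\U$, no point of any pair is returned with probability above $1/2+\eps/32$. Making $\tilde O(1/\eps^2)$ queries to each of the $O(1/\eps^2)$ pairs separates the two cases.
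\end{remark}

\section{The exact exponent for semi-robust uniformity testing}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Fix $\eta\in(0,1)$, an integer $m\ge1$, and $\eps$ with $\tau_{m-1}(\eta)<\eps<\tau_m(\eta)$. The query complexity of semi-robust uniformity testing at distance $\eps$ with $\eta$-filtered oracles is $\Theta(N^{1/(2m)})$, where the constants depend on $\eta$ and $\eps$.
\end{theorem}

For each $\eta$, this covers every $\eps\in(0,1)$ other than the thresholds $\tau_m(\eta)$ themselves. For example, if $\eps<\eta/4$ then $m=1$, and the dependence on $N$ is the same as without interval queries.

For the lower bound, choose an $\eta$-process of depth $m$ with spread above $\eps$. Its parameters $\tau$, $\sigma$ and $B$ do not depend on $N$, so Proposition~\ref{prop:lb} gives $q=\Omega(N^{1/(2m)})$. We turn to the upper bound.

\subsection{An \texorpdfstring{$O(N^{1/(2m)})$}{optimal}-query algorithm}

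\noindent{\bf Intuition.}
Descending a tree of depth $m$ according to the oracle defines a distribution $P$. The first step is exact, and the remaining steps can hide a distance of at most $\tau_{m-1}(\eta)$ between $P$ and $D$. So if $D$ is $\eps$-far from uniform then $P$ is still noticeably non-uniform, and the tester has exact access to the steps that define $P$.

\medskip
Let $K=\lceil N^{1/m}\rceil$, and form the tree of blocks of Section~\ref{sec:lb} with this $K$ and offset $y=0$. Every block has at most $K$ children. For a block $I$ of level less than $m$, let $\bar Q_I$ and $\bar\U_I$ be the distributions that $Q_I$ and $\U_I$ induce on its children. Put $\theta=(\eps-\tau_{m-1}(\eta))/(2m)$ and $t=\lceil4/\theta\rceil$.

\begin{alg}[\textsc{Test-Blocks}]
Repeat $t$ times: choose $x\in[N]$ and $j\in\{0,\dots,m-1\}$ uniformly, let $I$ be the level-$j$ block containing $x$, and use Fact~\ref{fact:id} to test $\bar Q_I=\bar\U_I$ at distance $\theta$ with error probability $1/(10t)$. Accept if all $t$ tests accept.
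\end{alg}

The algorithm makes $O(t\sqrt K\,\theta^{-2}\log t)=O(N^{1/(2m)})$ queries.

\medskip\noindent{\bf Completeness:}
With the exact oracle for $\U$ we always have $\bar Q_I=\bar\U_I$, so the algorithm accepts with probability at least $9/10$.

\medskip\noindent{\bf Soundness:}
Let $\dtv(D,\U)\ge\eps$ and let $Q$ be $\eta$-filtered for $D$. Let $P$ be the distribution of the singleton reached by starting at $[N]$ and moving from each block $I$ to a child drawn from $\bar Q_I$. Because the functions $w_I$ are positive, a block has positive weight under $P$ exactly when it has positive weight under $D$. For these blocks define $M(I)=D(I)/P(I)$.

Summing over the children $J$ of $I$ of positive weight gives
\[
\sum_JQ_I(J)M(J)=\sum_J\frac{D(J)}{P(I)}=M(I).
\]
Among these children, $M(J)$ is proportional to $D(J)/Q_I(J)$. It is therefore inversely proportional to the $D_J$-average of $w_I$, which lies in $[1-\eta,1]$. So siblings satisfy Definition~\ref{def:process}(ii). Since $Q_{[N]}=D$, we have $M=1$ on level $1$. Each subtree rooted at level $1$ is thus an $\eta$-process of depth $m-1$, and
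\[
\dtv(D,P)=\tfrac12\,\E_{x\sim P}\Big|\frac{D(x)}{P(x)}-1\Big|\le\tau_{m-1}(\eta).
\]
It follows that $\dtv(P,\U)\ge2m\theta$.

Now couple the descents that generate $P$ and $\U$, using an optimal coupling at each step for as long as they agree. Writing $I_j(x)$ for the level-$j$ block containing $x$, we get
\[
2m\theta\le\dtv(P,\U)\le\sum_{j=0}^{m-1}\E_{x\sim\U}\,\dtv\big(\bar Q_{I_j(x)},\bar\U_{I_j(x)}\big).
\]
So in each repetition, $\dtv(\bar Q_I,\bar\U_I)$ has mean at least $2\theta$. As it never exceeds $1$, it is at least $\theta$ with probability at least $\theta$. The algorithm therefore rejects with probability at least $1-e^{-4}-1/10>2/3$. This completes the proof of Theorem~\ref{thm:exact}.\qed

\subsection{The exponent for small errors}

Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:asymp}
Fix $\eps\in(0,1)$ and let $z=\Phi^{-1}(\frac{1+\eps}2)$. As $\eta\to0$, the least $m$ with $\tau_m(\eta)>\eps$ is $(1+o(1))\,16z^2/\eta^2$.
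\end{proposition}

\begin{proof}
Since $\tau_m(\eta)$ is monotone in $m$, it suffices to show that $\tau_m(\eta)\to2\Phi(\mu/2)-1$ whenever $\eta\to0$ and $m\eta^2/4\to\mu^2$ with $\mu>0$.

Take any sequence of $\eta$-processes with these parameters, and let $X_j=M_j/M_{j-1}-1$. Given the walk so far, $X_j$ has mean $0$ and lies in an interval of length at most $\eta'=\eta/(1-\eta)$. Hence $|X_j|\le\eta'$, and its conditional variance is at most $\eta'^2/4$. Append $m$ more steps $X_j=\pm b$ with fair signs. Here $b\in[0,\eta'/2]$ is chosen, as a function of the first $m$ steps, to make all $2m$ conditional variances sum to exactly $m\eta'^2/4$. Let $M'=\prod_{j\le2m}(1+X_j)$. By Jensen's inequality, $\E(1-M_m)_+\le\E(1-M')_+$.

By Fact~\ref{fact:clt}, $\sum_jX_j$ converges in distribution to $\mathcal N(0,\mu^2)$. The difference $\sum_jX_j^2-m\eta'^2/4$ is a sum of martingale differences, with total variance at most $2m\eta'^4\to0$. Also $\sum_j|X_j|^3\le2m\eta'^3\to0$. So $\ln M'$ converges in distribution to $\mu g-\mu^2/2$, where $g$ is standard normal. The function $u\mapsto(1-e^u)_+$ is bounded and continuous, and therefore
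\[
\E(1-M')_+\to\E\big(1-e^{\mu g-\mu^2/2}\big)_+=\Phi(\mu/2)-\Phi(-\mu/2).
\]
This bounds $\limsup\tau_m(\eta)$ by $2\Phi(\mu/2)-1$. The process with independent steps $X_j=\pm\eta/2$ attains this limit, by the same calculation without the appended steps.
\end{proof}

\section{Conclusion}

Polylogarithmic testing with interval queries depends on an oracle whose error vanishes as the domain grows. For small fixed $\eps$, the largest error that can be tolerated is of order $\sqrt{\log\log N/\log N}$. A small constant error $\eta$ forces $N^{\Theta(\eta^2/\eps^2)}$ queries, while uniformity testing with pair queries remains independent of $N$.

Two questions remain open. First, Theorem~\ref{thm:exact} uses the exactness of the oracle in the uniform case, and we do not know the exact exponent for robust testers under either kind of error. Second, our upper bounds treat errors that are fixed in advance for each interval. It would be useful to know whether they extend to errors that depend on the earlier queries.

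\end{document}
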